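# Dynamic PageRank with Noisy Update Times: Almost Tight Bounds for Explicit Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicitly maintaining a constant-factor approximation of PageRank under edge insertions takes near-linear total time if the edges arrive in random order. It can take almost quadratic time if an adversary fixes the order. We ask what happens when the adversary chooses the time of each update but cannot hit it exactly. We answer this in two smoothed models, up to $n^{o(1)}$ factors. The results concern $n$-vertex directed graphs without parallel edges, a fixed jump probability, an arbitrary set of permanent edges, and $m$ updates that are all insertions or all deletions.

First, suppose that the update times are independent, with adversarial densities on $[0,1]$ bounded by $\phi\le n$. The optimal expected total time is then $\tilde O(m)+n^{1\pm o(1)}\sqrt{1+(\phi-1)n}$. The case $\phi=1$ is random order, yet every fixed $\phi>1$ already forces $n^{3/2-o(1)}$ time on graphs with $O(n)$ edges.

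Second, suppose that adversarial times in $[0,1]$ are perturbed by i.i.d. noise. We determine the complexity for every log-concave noise distribution, and find that it depends on the shape of the noise as well as its width. On sparse graphs and at constant width, the amortized update time is $n^{o(1)}$ for Gaussian noise and $n^{1/2\pm o(1)}$ for uniform noise. For exponential delays it is $n^{1/2\pm o(1)}$ under insertions but $n^{o(1)}$ under deletions.

## 1 Introduction

PageRank [BP98] scores the vertices of a directed graph by the stationary distribution $\pi$ of a random walk that, with probability $\epsilon$ per step, restarts at a uniformly random vertex. We study the cost of keeping an estimate $\tilde\pi$ up to date while edges are only inserted (the *incremental* setting) or only deleted (the *decremental* setting). The estimate is maintained *explicitly*: all $n$ entries are in memory after every update.

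We call $\tilde\pi$ a *$1+\alpha$ multiplicative approximation* if $|\tilde\pi(v)-\pi(v)|\le\alpha\pi(v)$ for all $v$. It is a *constant-factor approximation* if every ratio $\tilde\pi(v)/\pi(v)$ lies in $[1/C,C]$ for a fixed $C$. It is an *additive $\alpha$ approximation* if $\|\tilde\pi-\pi\|_1\le\alpha$.

Two extremes are understood. Bahmani, Chowdhury and Goel [BCG10] maintain a sample of random walks, and obtain polylogarithmic amortized time when the updates come in uniformly random order. Jayaram, Łącki, Mitrović, Onak and Sankowski [JŁM+24] show that $O(n)$ adversarially ordered updates can force $\Omega(n^{2-\gamma})$ total time, for every $\gamma>0$. For additive approximation they prove a tight amortized bound of $(1/\alpha)^{\Theta(\log\log n)}$, provided that $1/\alpha=n^{o(1/\log\log n)}$.

Both extremes assume a great deal about timing. In the first, no edge may tend to arrive before another. In the second, the hard instance steers probability mass through polynomially many leaves of a tree, and each group of edges must arrive exactly on cue. This suggests the following question, which we have not seen asked.

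> How hard is it to maintain PageRank when the adversary controls the update times only up to random noise?

### 1.1 Our contributions

An *instance* consists of a *base graph* on $n$ vertices, a set $E$ of $m$ further edges, and independent random times $(T_e)_{e\in E}$ with densities. The base graph is permanent and has all out-degrees at least $1$. In the incremental setting, $e$ is inserted at time $T_e$. In the decremental setting, $e$ is present initially and is deleted at time $T_e$. The algorithm sees only the initial graph and the resulting sequence of updates.

Self-loops are allowed. Parallel edges are not, except in Section 3.3. We fix $\epsilon\in(0,1)$, and hidden constants may depend on it. Running times include writing the first estimate, so they are always at least $n$.

#### 1.1.1 Bounded Densities

An instance is *$\phi$-smooth* if each $T_e$ has a density on $[0,1]$ bounded by $\phi$. The densities may differ between edges. This is the standard bounded-density model of smoothed analysis [BV04], applied to update times.

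**Theorem 1.1.** *Let $1\le\phi\le n$ and $K=\sqrt{1+(\phi-1)n}$. The following hold in both the incremental and the decremental setting.*

*(a) Let $\alpha\in[1/n,1)$. On every $\phi$-smooth instance, the random-walk algorithm explicitly maintains a $1+\alpha$ multiplicative approximation with high probability, in expected total time $\tilde O(m)+n^{1+o(1)}K/\alpha^2$.*

*(b) There is a $\phi$-smooth instance with $O(n)$ edges on which, with probability $1-O(1/n)$, explicitly maintaining a constant-factor approximation takes total time at least $n^{1-o(1)}K$.*

At $\phi=1$ and $\phi=n$ this gives the two known extremes, up to $n^{o(1)}$ factors. Neither extreme is stable. At $\phi=1.01$ each update time is within total variation distance $0.01$ of uniform, and the amortized cost on sparse graphs is already $n^{1/2-o(1)}$. On the other hand, no constant $\phi$ makes the total cost exceed $\tilde O(m)+n^{3/2+o(1)}$ for fixed $\alpha$.

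The algorithm in (a) is that of [BCG10], in the form given in [JŁM+24]. What is new is the analysis. For constant $\phi$, a short argument gives total time about $n\sqrt m$. The main work is to replace $\sqrt m$ by $\sqrt n$, which is impossible if parallel edges are allowed (Section 3.3).

#### 1.1.2 Log-Concave Noise

An instance is *$X$-perturbed* if $T_e=a_e+X_e$, where the adversary picks *nominal times* $a_e\in[0,1]$ and the $X_e$ are independent copies of $X$. If $X$ has density $f$ and distribution function $F$, define
$$\Lambda(X)=\sup_{x:\,0<F(x)<1}\ \min\Big\{nF(x),\ \frac{f(x)}{F(x)}\Big\}.$$

**Theorem 1.2.** *Let $X$ have a log-concave density, which may depend on $n$. Then both parts of Theorem 1.1 hold for $X$-perturbed instances, with $K=1+\Lambda(X)$ in the incremental setting and $K=1+\Lambda(-X)$ in the decremental setting.*

For noise of width $w\in[1/n,1]$, the values of $K$ are as follows.

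| Noise | Incremental | Decremental |
|---|---|---|
| uniform on $[0,w]$ | $\Theta(\sqrt{n/w})$ | $\Theta(\sqrt{n/w})$ |
| sum of $j$ such uniforms, $j$ fixed | $\Theta((n/w^j)^{1/(j+1)})$ | $\Theta((n/w^j)^{1/(j+1)})$ |
| Gaussian, standard deviation $w$ | $\tilde\Theta(1/w)$ | $\tilde\Theta(1/w)$ |
| exponential, mean $w$ | $\Theta(\sqrt{n/w})$ | $\Theta(1/w)$ |

In [JŁM+24], insertions and deletions have the same complexity. The last row shows that a memoryless delay on every update separates them polynomially.

#### 1.1.3 Additive Approximation

**Theorem 1.3.** *There is $\alpha_0=\alpha_0(\epsilon)>0$ such that the following holds for $0<\alpha\le\alpha_0$ in each setting of Theorems 1.1 and 1.2, with the corresponding $K$. On some instance with $O(n)$ edges, with probability $1-O(1/n)$, explicitly maintaining an additive $\alpha$ approximation takes total time at least*
$$n\cdot\min\big\{(1/\alpha)^{\Omega(\log\log n)},\ n^{-o(1)}K\big\}.$$

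Thus, for fixed $\phi>1$ and $1/\alpha=n^{o(1/\log\log n)}$, the worst-case bound $(1/\alpha)^{\Theta(\log\log n)}$ survives smoothing. For $\alpha=n^{-o(1)}$, the second term of the minimum is matched by our multiplicative upper bounds.

All our lower bounds count changes to $\tilde\pi$. They therefore apply even to algorithms that know the realized update sequence in advance. They say nothing about algorithms that store PageRank implicitly.

### 1.2 Related Work

The closest work is [JŁM+24]. Our hard instance uses their skeleton: a tree with geometrically growing edge bundles, whose leaves feed two stars alternately. We change how the bundles are sized and scheduled, so that they also absorb the noise.

Earlier, Lofgren [Lof14] used bounded-degree trees, inserted in depth-first order, to slow down the algorithm of [BCG10]. Such examples do not survive smoothing with constant $\phi$ (Observation 4.3). Random order is also assumed in the analysis of reverse push on directed graphs in [ZLG16]. More recent papers treat adaptive adversaries [HP26] and push methods on undirected graphs [BHJ+26]. We know of no earlier bounds for PageRank with noisy update times.

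**Further related work.** Smoothed analysis is due to Spielman and Teng [ST04]. Meir and Paz [MP25] apply it to dynamic graph algorithms by randomizing *which* edges change, whereas we perturb only *when* they change.

A gap between uniform and Gaussian noise like ours is known for the number of left-to-right maxima of a perturbed sequence [DMM+12]. Our Lemma 4.2 combines an idea used there, setting aside a low-probability boundary region, with the random-order argument of [BCG10].

### 1.3 Organization of the Paper

Section 2 fixes notation. Section 3 gives the hard instance. Section 4 reduces the cost of the algorithm to one quantity, the load, and bounds it for sparse graphs. Section 5 bounds it for graphs of any density. Section 6 derives the three theorems.

## 2 Preliminaries

Put $\lambda=1-\epsilon$ and $H=\sum_{i=1}^n1/i$. Vectors are rows, and inequalities between vectors or matrices are entrywise. Let $P(u,v)=1/\deg(u)$ if $uv$ is an edge and $P(u,v)=0$ otherwise, where $\deg$ is the out-degree. Then
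$$\pi=\tfrac{\epsilon}{n}\mathbf 1+\lambda\pi P. \tag{1}$$
A *PageRank walk* starts at a uniform vertex, stops with probability $\epsilon$ before each step, and otherwise moves according to $P$. It stops at $v$ with probability $\pi(v)$.

**Observation 2.1.** *Let $\eta(u)$ be the probability that a PageRank walk visits $u$. Then $\epsilon\eta(u)\le\pi(u)\le\eta(u)$, and $\eta(u)$ does not depend on the out-edges of $u$. Hence changing these edges changes $\pi(u)$ by a factor of at most $1/\epsilon$.*

Indeed, the walk uses no out-edge of $u$ before its first visit to $u$, and it stops at that visit with probability $\epsilon$.

For an incremental instance, $G_t$ is the base graph together with all $e\in E$ such that $T_e\le t$. We write $P_t,\pi_t,\deg_t,\eta_t$ for the corresponding objects. The density and distribution function of $T_e$ are $f_e$ and $F_e$. Almost surely the times are distinct.

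**Time reversal.** A decremental instance with times $T_e$ passes through the same graphs as the incremental instance with times $1-T_e$, in the opposite order. This correspondence preserves $\phi$-smoothness, and it exchanges $X$-perturbed with $(-X)$-perturbed instances.

We use the random-walk algorithm through the following statement.

**Proposition 2.2** ([BCG10]; [JŁM+24, Sections 2 and 4]). *Let $\alpha\in[1/n,1)$, and fix in advance a sequence of at most $n^2$ updates. The algorithm stores $O(\log n/\alpha^2)$ walks from each vertex, the same number for all vertices, and has the following properties.*

1. *After each update, the walks are independent PageRank walks of the current graph with the given starting vertices.*
2. *Their scaled visit counts form an explicit $1+\alpha$ multiplicative approximation with high probability.*
3. *An update of $e$ reroutes only walks that use $e$ just after its insertion or just before its deletion.*
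4. *The time spent is polylogarithmic per update and per walk created or rerouted.*

Walk lengths are drawn once and are all $O(\log n)$ with high probability. Otherwise we let the algorithm stop and count this as a failure.

## 3 Lower Bounds

The adversary cannot time a single edge. It can, however, time the first few edges of a large bundle, provided that the noise has a sharp onset. The next definition is all that we need. Log-concavity is not used in this section.

**Definition 3.1.** A random variable $X$ with distribution function $F$ has *resolution $N$* if, for some $x_0$,
$$F(x_0)\le n^{-2}\qquad\text{and}\qquad F(x_0+1/N)\ge N/n .$$

Let $X$ have resolution $N$, and note that $N\le n$. A common shift of all times does not affect their order, so assume $x_0=0$. Let $n$ be large, and set
$$k=\lceil(\ln n)^{1/4}\rceil,\qquad p=e^{\sqrt{\ln n}}.$$
The instance has two integer parameters: a star size $q\le n/4$, and a depth $d\ge1$ satisfying
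$$(2k/\lambda^2)^d\le N/p^{3k}. \tag{2}$$

We have $p^{3k}=n^{o(1)}$. If no $d\ge 1$ satisfies (2), then $N\le n^{o(1)}$, and the bounds of this section follow from the cost of writing the first estimate. So assume that such a $d$ exists.

Every $d$ satisfying (2) is $O(\log n/\log\log n)$, so $\lambda^{2d}=n^{-o(1)}$. The largest one has
$$k^d\ge \tfrac1k\,(N/p^{3k})^{\ln k/\ln(2k/\lambda^2)}=n^{-o(1)}N. \tag{3}$$

**The Scales.** Let $s_i=(2k)^{-i}$ and $I=\lfloor\log_{2k}N\rfloor$, so that $F(s_I)\ge N/n\ge 1/n$. Call $i\in\{0,\dots,I-1\}$ *good* if $F(s_i)\le pF(s_{i+1})$.

The ratios $F(s_i)/F(s_{i+1})$ are at least $1$, and their product is at most $n$. Hence at most $\ln n/\ln p=\sqrt{\ln n}$ indices are not good. By (2) and $\ln(2k)\le k$, we have $I\ge d+3\sqrt{\ln n}-1$. We can therefore fix good indices $i_0<\dots<i_{d-1}$.

**The Graph.** Take the nodes of a complete $k$-ary tree of depth $d$. Let $v$ be a node at depth $\ell<d$, and put $i=i_\ell$. For $j=0,\dots,k-1$, create
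$$b_j=\big\lceil p^{2j+1}/F(s_{i+1})\big\rceil$$
new *relay* vertices, each with a base edge to the $j$-th child of $v$. The edges from $v$ to these relays form the *$j$-th bundle* of $v$. The set $E$ is the union of all bundles.

The rest of the base graph is as follows.

- Every internal tree node has an edge to a common sink, which has a self-loop.
- There are $\lfloor n/4\rfloor$ *sources*, each with one edge, which goes to the root.
- There are two centers $c_0,c_1$. Each has edges to $q$ *tips* of its own, and each tip has a self-loop.
- The $r$-th leaf from the left has one edge, which goes to $c_{r\bmod 2}$.

Each internal node has at most $2kp^{2k-1}n/N\le p^{2k}n/N$ relays. By (2), the number of tree nodes and relays is at most
$$3k^dp^{2k}n/N\le 3n\lambda^{2d}/p^k=o(n\lambda^{2d}). \tag{4}$$
So fewer than $n$ vertices have been used, and we add isolated vertices with self-loops to reach $n$. The graph has $O(n)$ edges, none of them parallel.

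**Update Times.** Each tree node receives a time *window*. The root receives $[0,1)$.

Let $v$ be a node at depth $\ell<d$ and put $i=i_\ell$. Suppose that its window starts at $a$ and has length at least $s_i$. All edges of its $j$-th bundle get nominal time $a+2js_{i+1}$, and its $j$-th child gets the window
$$\big[a+(2j+1)s_{i+1},\ a+(2j+2)s_{i+1}\big)\subseteq[a,a+s_i).$$
This window has length $s_{i+1}$, which suffices for the next level because $i_{\ell+1}\ge i+1$.

The windows of the leaves are disjoint and ordered from left to right. Let $t_r$ be the start of the window of the $r$-th leaf, and put $\beta=\lambda^{2d+3}\lfloor n/4\rfloor/n$.

**Lemma 3.2.** *With probability $1-O(1/n)$, the following holds for all $r\le k^d$. In $G_{t_r}$, each tip of $c_{r\bmod2}$ has PageRank $1/n+(1\pm o(1))\beta/q$, and each tip of the other center has PageRank $1/n+o(\beta/q)$.*

*Proof.* Since $|E|\le n$ and $F(0)\le n^{-2}$, all noise values are positive with probability at least $1-1/n$.

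Consider the $j$-th bundle of a node that uses the index $i$. The expected number of its edges with noise at most $s_{i+1}$ lies in $[p^{2j+1},2p^{2j+1}]$. Since $i$ is good, the expected number with noise at most $s_i$ is at most $2p^{2j+2}$. By Chernoff bounds, with probability $1-ne^{-\Omega(p)}$, in every bundle the first count is at least $p^{2j+1}/2$ and the second is at most $4p^{2j+2}$. Assume that all these events hold.

Let $t$ lie in the window of the $j$-th child of $v$. The out-edges of $v$ in $G_t$ are as follows.

- Later bundles contribute no edge, since their nominal times exceed $t$.
- Bundle $j$ contributes at least $p^{2j+1}/2$ edges, since its nominal time is at most $t-s_{i+1}$.
- Earlier bundles have nominal times at least $t-s_i$. Together with the base edge, they contribute at most $1+\sum_{j'<j}4p^{2j'+2}\le5p^{2j}$ edges.

So a step from $v$ uses bundle $j$ with probability at least $1-10/p$.

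The time $t_r$ lies in the windows of the $r$-th leaf and of all its ancestors. A walk from a source needs exactly $2d+3$ steps to reach a tip, and it never leaves that tip. The probability that a PageRank walk starts at a source and makes at least $2d+3$ steps is $\beta$. Given this, it passes through $c_{r\bmod 2}$ with probability at least $1-10d/p=1-o(1)$.

By (4), the walk starts at a tree node, a relay or a center with probability $o(\beta)$. Every walk that leaves a center chooses uniformly among its $q$ tips. The only other way to stop at a tip is to start there, which has probability $1/n$. ∎

The next two proofs count entries of $\tilde\pi$ that must differ between $G_{t_r}$ and $G_{t_{r+1}}$. They therefore apply equally to the reversed sequence.

### 3.1 Lower Bound for Additive Approximation

**Proposition 3.3.** *Let $X$ have resolution $N$, and let $0<\alpha\le\lambda^5/25$. On some $X$-perturbed incremental instance with $O(n)$ edges, with probability $1-O(1/n)$, explicitly maintaining an additive $\alpha$ approximation takes time at least $n\cdot\min\{(1/\alpha)^{\Omega(\log\log n)},n^{-o(1)}N\}$.*

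*Proof.* Take $q=\lfloor n/4\rfloor$. Take the largest $d$ that satisfies both (2) and $\lambda^{2d+3}\ge25\alpha$. Then $d\ge1$ and $\beta\ge5\alpha$.

By Lemma 3.2, between $t_r$ and $t_{r+1}$ the PageRank of each of the $2q$ tips changes by at least $\beta/(2q)$. If $q$ tips had the same estimate at both times, the two $L_1$ errors would sum to at least $\beta/2>2\alpha$. So at least $q$ estimates change, which gives $(k^d-1)q$ changes in total.

By the maximality of $d$, either (3) holds or $d=\Omega(\log(1/\alpha))$. In the second case, $k^d=(1/\alpha)^{\Omega(\log\log n)}$. ∎

### 3.2 Lower Bound for Multiplicative Approximation

**Proposition 3.4.** *Let $X$ have resolution $N$. On some $X$-perturbed incremental instance with $O(n)$ edges, with probability $1-O(1/n)$, explicitly maintaining a constant-factor approximation takes time at least $n^{1-o(1)}N$.*

*Proof.* Take the largest $d$ satisfying (2), and let $q=\lfloor n\beta/p\rfloor=n^{1-o(1)}$. Then $1/n=o(\beta/q)$.

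By Lemma 3.2, between $t_r$ and $t_{r+1}$ the PageRank of every tip changes by a factor that tends to infinity. All $2q$ estimates must therefore change. By (3), the total is $2q(k^d-1)\ge n^{1-o(1)}N$. ∎

### 3.3 Parallel Edges Are Harder

Suppose that parallel edges are allowed. Let $n\le m\le n^2$ and $N=\sqrt m$, and let $X$ be uniform on $[0,1]$. Run the same construction, but merge the relays of each bundle into one vertex with a single out-edge, so that the bundle consists of parallel edges.

We still have $F(s_I)\ge1/N\ge1/n$, so the good indices exist. There are at most $4k^d=o(n\lambda^{2d})$ tree nodes and relays, and at most $k^dp^{2k}N\le m$ bundle edges. The noise is positive almost surely. Hence the proofs of Lemma 3.2 and Proposition 3.4 apply, and they give $n^{1-o(1)}\sqrt m$ changes.

Halving all times makes this instance $2$-smooth. For $m=n^{3/2}$ it requires time $n^{7/4-o(1)}$, so Theorem 1.1(a) does not extend to multigraphs.

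## 4 The Cost of Maintaining Random Walks

For an edge $e=uv$ and a graph $G$, put $c_e(G)=\pi(u)/\deg(u)$ if $e$ is in $G$, and $c_e(G)=0$ otherwise. Note that $\sum_ec_e(G)=1$. The *load* of an incremental instance is the random variable
$$W=\sum_{e\in E}c_e(G_{T_e}).$$
The edges leaving one vertex contribute at most $H$, so $W\le nH$ always. The load of a decremental instance is defined as that of its reversal.

**Lemma 4.1.** *The random-walk algorithm runs in expected total time $\tilde O\big(m+n(1+\mathbb EW)/\alpha^2\big)$.*

*Proof.* Condition on the update times, which are independent of the algorithm's randomness. In expectation, a PageRank walk in $G$ visits $u$ exactly $\pi(u)/\epsilon$ times, so it traverses $e$ exactly $\lambda c_e(G)/\epsilon$ times. The expected number of stored walks that use $e$ is thus $O(c_e(G)\,n\log n/\alpha^2)$. Sum over the updates and apply Proposition 2.2. ∎

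From here to the end of Section 5 the instance is incremental. Fix $\delta\in(0,1]$ and define
$$R(t)=\max_{e\in E}\frac{f_e(t)}{\max\{F_e(t),\delta\}},\qquad B=B(\delta)=\int_{-\infty}^{\infty}R(t)\,dt.$$

The *maturity* of $e\in E$ at time $t$ is $\psi_e(t)=\min\{1,F_e(t)/\delta\}$, and base edges have maturity $1$. Maturity is deterministic. An edge whose maturity is below $1$ is present with probability below $\delta$. Checking the cases $F_e<\delta$ and $F_e\ge\delta$ separately shows that, almost everywhere,
$$0\le\psi_e'\le R\qquad\text{and}\qquad\psi_ef_e\le RF_e. \tag{5}$$
Let $W^\circ=\sum_{e\in E}\psi_e(T_e)\,c_e(G_{T_e})$ be the load weighted by maturity.

**Lemma 4.2.** *We have $\mathbb EW^\circ\le B$, and $\mathbb EW\le B+\delta m$.*

*Proof.* Let $G_t+e$ be $G_t$ with $e$ forced to be present. This graph is independent of $T_e$, so $\mathbb Ec_e(G_t)=F_e(t)\,\mathbb Ec_e(G_t+e)$. By (5),
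$$\mathbb EW^\circ=\sum_{e\in E}\int\psi_e(t)f_e(t)\,\mathbb Ec_e(G_t+e)\,dt\le\int R(t)\sum_{e\in E}\mathbb Ec_e(G_t)\,dt\le B.$$
Finally, $W-W^\circ$ is at most the number of edges with $F_e(T_e)<\delta$. This number has expectation $\delta m$. ∎

A similar computation explains why the hard instance needs large degrees.

**Observation 4.3.** *A $\phi$-smooth instance with all out-degrees at most $\Delta$ has $\mathbb EW\le\Delta\phi/\epsilon$.*

Indeed, Observation 2.1 gives $c_{uv}(G_t+uv)\le\pi_t(u)/\epsilon$. Therefore
$$\mathbb EW\le\frac{\phi}{\epsilon}\int_0^1\sum_{uv\in E}\mathbb E\pi_t(u)\,dt\le\frac{\Delta\phi}{\epsilon}.$$

## 5 A Near-Optimal Bound for Graphs of Any Density

We now replace the term $\delta m$ in Lemma 4.2 by $\delta n^{1+o(1)}$.

**Theorem 5.1.** *For every incremental instance without parallel edges and every $\delta\in(0,1]$,*
$$\mathbb EW\le O\big((1+B(\delta))\log n\big)+\delta n\cdot2^{O((\log\log n)^2)}.$$

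The proof bounds $\mathbb EW$ in terms of itself. For a random nonnegative vector function $z_t$, define its *peak sum*
$$S(z)=\sum_v\sup_t\mathbb Ez_t(v).$$
The supremum is taken outside the expectation, and $S$ is subadditive.

We first show that $\mathbb EW=O(\log n)\cdot S(\pi)$. We then split $\pi$ according to the last $h=O(\log\log n)$ steps of the walk. Mass that used an immature edge in those steps is thinly spread in expectation, so its peak sum is small. The remaining mass inherits only a $\lambda^h$ fraction of the variation of $\pi$, plus $O(B)$ in expectation. The factor $\lambda^h$ cancels the logarithm lost in the first step.

### 5.1 From Load to Peaks

**Lemma 5.2.** $\mathbb EW\le(H/\epsilon)\,S(\pi)$.

*Proof.* Fix $u$ and condition on the times of the edges leaving $u$. By Observation 2.1, the process $\eta_t(u)$ is independent of these times. So, for each such edge $e$, the conditional expectation of $\pi_{T_e}(u)$ is at most
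$$\sup_t\mathbb E\eta_t(u)\le\tfrac1\epsilon\sup_t\mathbb E\pi_t(u).$$
The numbers $1/\deg_{T_e}(u)$ are determined by the conditioning, and their sum is at most $H$. Now sum over $u$. ∎

### 5.2 Splitting the PageRank Vector

Write $P_t=M_t+Y_t$, where $M_t(u,v)=\psi_{uv}(t)P_t(u,v)$ is the mature part. Define
$$z^0_t=\pi_t,\qquad z^j_t=\tfrac\epsilon n\mathbf 1+\lambda z^{j-1}_tM_t\quad(j\ge1).$$
By (1), $\pi-z^j=\lambda\pi Y+\lambda(\pi-z^{j-1})M$. By induction, $0\le z^j\le\pi$, and for every $h\ge 1$,
$$\pi=z^h+\sum_{j=0}^{h-1}\lambda^{j+1}\pi YM^j. \tag{6}$$

**Lemma 5.3.** $S(z^h)\le1+(\lambda^h\,\mathbb EW+2B)/\epsilon$.

*Proof.* Fix the update times. Each $z^j$ is absolutely continuous between insertions and may jump at insertions. Let $U(z)$ be the sum, over all coordinates, of the total increase (positive variation) of $z_t$ on $\mathbb R$. We write $x^+$ for the positive part of a vector $x$. If $A$ is a nonnegative matrix with row sums at most $1$, then $\|(xA)^+\|_1\le\|x^+\|_1$.

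Between insertions $P_t$ is constant, so (5) gives $0\le M_t'\le R(t)P_t$. Since $\|z^{j-1}_t\|_1\le1$, differentiating the definition of $z^j$ gives
$$\|((z^j_t)')^+\|_1\le\lambda\|((z^{j-1}_t)')^+\|_1+R(t).$$

Now consider the insertion of $e=uv$. Mark the values just before and just after it by the subscripts $b$ and $a$. Then
$$z^j_a-z^j_b=\lambda(z^{j-1}_a-z^{j-1}_b)M_b+\lambda z^{j-1}_a(M_a-M_b).$$
Only the entry $(u,v)$ of $M_a-M_b$ can be positive, and it equals $\psi_e(T_e)/\deg_{T_e}(u)$. Since $z^{j-1}_a\le\pi_{T_e}$, the positive part of the last term has norm at most $\psi_e(T_e)c_e(G_{T_e})$.

Integrating between insertions and summing over insertions, we obtain
$$U(z^j)\le\lambda U(z^{j-1})+B+W^\circ.$$

The vector $\pi_t$ changes only at insertions. The same computation applied to (1) gives $U(\pi)\le\lambda U(\pi)+W$, so $U(z^0)\le W/\epsilon$. Unrolling the recurrence yields
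$$U(z^h)\le(\lambda^hW+B+W^\circ)/\epsilon.$$

Before the first insertion, $z^h$ equals the PageRank of the base graph. Hence $\sum_v\sup_tz^h_t(v)\le1+U(z^h)$. Take expectations and apply Lemma 4.2. ∎

**Lemma 5.4.** *For every $j\ge0$, we have $S(\pi YM^j)\le(\delta n/\epsilon)\sum_{i=0}^jH^i$.*

*Proof.* Call a walk $\omega=(v_0,\dots,v_i)$ of the final graph *non-returning* if none of $v_1,\dots,v_i$ equals $v_0$. Put $P_t(\omega)=\prod_{r=1}^iP_t(v_{r-1},v_r)$. Cutting each walk at its last visit to $v_0$ gives
$$M_t^j(v_0,v)\le P_t^j(v_0,v)\le\sum_\omega P_t(\omega), \tag{7}$$
where the sum is over non-returning walks from $v_0$ to $v$ of length at most $j$.

Fix $t$ and one such walk $\omega$. The entry $Y_t(u,v_0)$ is zero unless $e=uv_0$ belongs to $E$ and $F_e(t)<\delta$. In that case it is at most the indicator of $T_e\le t$.

For such an $e$, let $Z=\pi_t(u)P_t(\omega)$, and condition on all times except $T_e$. Then $Z$ takes one value $Z_1$ when $e$ is present and one value $Z_0$ when it is absent. The walk $\omega$ does not use $e$, because $e$ enters $v_0$. So adding $e$ cannot increase $P_t(\omega)$. By Observation 2.1, adding $e$ increases $\pi_t(u)$ by a factor of at most $1/\epsilon$. Hence $Z_1\le\min\{Z_0,Z_1\}/\epsilon$, which is at most $1/\epsilon$ times the conditional expectation of $Z$.

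Since $e$ is present with probability less than $\delta$, we conclude that, for every $u$,
$$\mathbb E\big[\pi_t(u)Y_t(u,v_0)P_t(\omega)\big]\le\tfrac\delta\epsilon\,\mathbb E\big[\pi_t(u)P_t(\omega)\big].$$
This step uses the absence of parallel edges: only one edge can make $Y_t(u,v_0)$ positive.

Let $P^*(u,v)=\sup_tP_t(u,v)$, and let $P^*(\omega)$ be the product of these entries along $\omega$. Summing over $u$ and using $\sum_u\pi_t(u)=1$, we get
$$\mathbb E\big[(\pi_tY_t)(v_0)\,P_t(\omega)\big]\le\tfrac\delta\epsilon\,\mathbb EP^*(\omega).$$
The right side does not depend on $t$. By (7), $S(\pi YM^j)$ is therefore at most $\frac\delta\epsilon\,\mathbb E\sum_\omega P^*(\omega)$, where the sum is now over all walks of length at most $j$.

In each row of $P^*$, the base edges contribute $1$ in total, and the inserted edges contribute at most $\frac12+\dots+\frac1n$. So every row sum is at most $H$, and the walks of length $i$ contribute at most $nH^i$. ∎

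### 5.3 Proof of Theorem 5.1

Combining (6) with Lemmas 5.2, 5.3 and 5.4 gives
$$\mathbb EW\le\frac H\epsilon\Big(1+\frac{\lambda^h\,\mathbb EW+2B}{\epsilon}+\frac{\delta n}{\epsilon}h^2H^{h-1}\Big).$$
Take $h=\lceil\epsilon^{-1}\ln(2H/\epsilon^2)\rceil=O(\log\log n)$, so that $\lambda^hH/\epsilon^2\le1/2$. Since $\mathbb EW\le nH$ is finite, we may rearrange:
$$\mathbb EW\le\frac2{\epsilon^2}\Big(H(1+2B)+h^2H^h\,\delta n\Big).$$
Finally, $h^2H^h=2^{O((\log\log n)^2)}$. ∎

## 6 Matching Bounds in the Two Models

By time reversal, it suffices to treat insertions. In each model we prove two facts.

- First, $\mathbb EW\le n^{o(1)}K$. By Lemma 4.1, this gives part (a).
- Second, the relevant noise has resolution at least $n^{-o(1)}K$ whenever $K\ge3$. By Propositions 3.4 and 3.3, this gives part (b) and Theorem 1.3.

For $K<3$, the lower bounds follow from the cost of writing the first estimate.

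### 6.1 Bounded Densities

*Upper bound.* Let $\tau=1-1/\phi$. For $t\in[0,1]$ we have $F_e(t)\ge1-\phi(1-t)=\phi(t-\tau)$. Hence
$$B(\delta)\le\int_0^1\frac{\phi\,dt}{\max\{\delta,\phi(t-\tau)\}}=\frac{\phi-1}{\delta}+1+\ln\frac1\delta.$$
Take $\delta=K/n$, which lies in $[1/n,1]$. Then $(\phi-1)/\delta\le K$, so $B\le K+1+\ln n$. Theorem 5.1 gives $\mathbb EW\le n^{o(1)}K$.

*Lower bound.* Let $X$ be uniform on $[0,1/(\phi-1)]$, and let $N=\sqrt{(\phi-1)n}\ge K-1$. Then $F(0)=0$ and $F(1/N)=N/n$, so $X$ has resolution $N$.

Multiply all times of an $X$-perturbed instance by $\tau$. This preserves their order, and it makes each time uniform on a subinterval of $[0,1]$ of length $1/\phi$. The result is $\phi$-smooth. This proves Theorem 1.1, and Theorem 1.3 for this model. ∎

### 6.2 Log-Concave Noise

We use standard facts about a log-concave density $f$ [BB05]. On the interval where $0<F<1$, the density is continuous and unimodal, $f/F$ is nonincreasing, and $f/(1-F)$ is nondecreasing. We take $f=0$ outside this interval, and write $\Lambda=\Lambda(X)$.

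*Upper bound.* Let $\delta=(1+\Lambda)/n$. If $\delta>1/2$, the bound $W\le nH$ suffices. Otherwise put $g=f/\max\{F,\delta\}$, so that $R(t)=\max_eg(t-a_e)$.

We claim that $g\le2\Lambda$. If $F(x)\ge\delta$, then $nF(x)>\Lambda$, so $g(x)=f(x)/F(x)\le\Lambda$ by the definition of $\Lambda$. If $F(x)<\delta$, choose $x_\delta$ with $F(x_\delta)=\delta$. Then
$$f(x)\le\frac{f(x)}{1-F(x)}\le\frac{f(x_\delta)}{1-\delta}\le2\delta\Lambda,$$
which proves the claim.

For $y>0$, the set $\{g>y\}=\{f>\delta y\}\cap\{f/F>y\}$ is an interval. Since all $a_e$ lie in $[0,1]$, the measure of $\{R>y\}$ exceeds that of $\{g>y\}$ by at most $1$. Both sets are empty for $y\ge2\Lambda$. Integrating over $y$ gives
$$B\le2\Lambda+\int g=2\Lambda+1+\ln(1/\delta).$$
Theorem 5.1 now gives $\mathbb EW\le n^{o(1)}(1+\Lambda)$.

*Lower bound.* Assume $\Lambda\ge2$. Choose $x$ such that both $nF(x)$ and $f(x)/F(x)$ are at least $\Lambda/2$. Choose $x_0<x$ with $F(x_0)=n^{-2}$.

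On $[x_0,x]$, the function $\ln F$ has derivative at least $\Lambda/2$, and it increases by at most $2\ln n$. Thus $x-x_0\le1/N$ for $N=\Lambda/(4\ln n)$. It follows that
$$F(x_0+1/N)\ge F(x)\ge\Lambda/(2n)\ge N/n,$$
so $X$ has resolution $N$. This proves Theorem 1.2 and completes the proof of Theorem 1.3. ∎

*The table.* The function $nF$ increases and $f/F$ does not. So, at any point with $0<F<1$, the value $\Lambda$ lies between their two values.

- For a sum of $j$ uniforms and $0<x\le w$, we have $F(x)=(x/w)^j/j!$ and $f(x)/F(x)=j/x$. Evaluate at $x=\frac12(w^j/n)^{1/(j+1)}$. The distribution is symmetric, so $\Lambda(-X)=\Lambda(X)$.
- For a Gaussian, $f/F=\Theta(1/w)$ at the median, and $f/F=O(\sqrt{\log n}/w)$ wherever $F\ge1/n$.
- For an exponential $X$, evaluate at $x=\sqrt{w/n}$. For $-X$, the ratio $f/F$ equals $1/w$ throughout the support, so $\Lambda(-X)=1/w$.
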